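# The Worst-Case Price of an Unknown Design in Adaptive Regression with Polynomial Entropy and Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Yang constructed regression estimators that adapt to the function class and to the covariance of Gaussian errors when the design density is known. They asked whether one can also adapt to the design. We answer this question for uniformly bounded classes whose $L_2$ entropy is $O(\epsilon^{-p})$ uniformly over the candidate designs. The covariates are i.i.d. and independent of the errors, which have bounded variances.

If the candidate densities are uniformly bounded, then in the worst case over such classes the known-design term $n^{-2/(2+p)}$ in the risk becomes exactly $(n\log n)^{-1/(1+p)}$. If the sup-norm entropy is also $O(\epsilon^{-q})$, the known-design term can be retained for all such classes if and only if $q\le p+4$. For unrestricted densities the condition is $q\le p+2$. We also find the exact worst-case rates between these two cases, and with additional unlabeled covariates.

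The upper bounds allow an unknown covariance, at the cost of twice the variance of the mean error. The class attaining the exact lower bound depends on the sample size. A fixed class attains it along a subsequence, up to an arbitrarily slowly vanishing factor.

**Keywords** nonparametric regression, adaptive estimation, unknown design, metric entropy, dependent errors

**MSC(2010)** 62G08, 62C20

## 1 Introduction

In random design regression, the metric entropy of a rich function class determines the minimax rate under independent Gaussian errors (Yang and Barron [21]). Under mild conditions, dependence among the errors adds only the variance of their mean (Efromovich [8], Yang [20]; see also [14]). Yang and Yang [19] attained this rate adaptively over lists of function classes and covariance families. Their estimator is built from nets in the $L_2$ norm of the design, so it requires the design to be known. They left simultaneous adaptation to the class, the dependence and the design as an open problem.

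One can avoid using the design by working with the largest entropy over all designs, as in Rakhlin, Sridharan and Tsybakov [17]. That entropy may be much larger than the entropy under the true design, or infinite.

Learning theory has studied this gap for classification. Benedek and Itai [1] conjectured that an entropy bound holding uniformly over a family of designs implies learnability. Dudley, Kulkarni, Richardson and Zeitouni [5] disproved the conjecture, although it holds for totally bounded families [15]; see [13] for a recent account. Darnstädt, Simon and Szörényi [4] and Golovnev, Pál and Szörényi [10] gave further separations between known and unknown designs. Dughmi and Pour [6] respond to such examples by weakening the benchmark. Unlabeled data are also known to improve rates when the target is assumed to be linked to the design [11, 18].

The counterexamples in [5, 10] use singular or nearly singular designs. They do not tell us what happens under the usual statistical assumption of a bounded density, or how large the loss can then be. We determine the worst-case loss exactly, including its logarithmic factor, over a scale of conditions running from bounded to unrestricted densities. No link between the regression function and the design is assumed. To our knowledge, both the general upper bound and the matching lower bound are new.

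### 1.1 Notations and setup

We observe
$$Y_i=u(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$
together with $X_1,\dots,X_N$, where $N\ge n\ge4$. The ordinary regression problem has $N=n$.

The covariates are i.i.d. with an unknown density $h$ with respect to a probability measure $\mu$ on $\mathcal X$. Their law is $P_h$, and $\|\cdot\|_h$ is the norm of $L_2(P_h)$. The errors are independent of the covariates and are centered Gaussian with covariance $\Omega$. Let $\Omega_n$ be the leading $n\times n$ section of $\Omega$, and put
$$v_n=\mathbf 1'\Omega_n\mathbf 1/n^2 .$$

A *model* is a pair $(\mathcal U,\mathcal H)$, consisting of a function class and a family of densities. Any $u\in\mathcal U$ may occur with any $h\in\mathcal H$. When $h$ and $\Omega$ are known, the minimax risk is
$$R(\mathcal U;h;\Omega;n)=\inf_{\hat u}\sup_{u\in\mathcal U}E\|\hat u-u\|_h^2 .$$
We write $\lesssim$ and $\asymp$ for inequality and equality up to positive constant factors.

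### 1.2 Example

The following outline shows where the loss comes from. Take a large collection of sets of measure $\delta$ whose pairwise intersections have measure $\delta^2$. The graphs of linear forms over a field with $1/\delta$ elements are such a collection. Let the regression functions be their indicators. Let the design put mass $\delta$ on two of the sets, and the remaining mass in a separate region. Its density is bounded.

Under this design, all but two of the functions have norm $\delta$. An entropy bound of order $\epsilon^{-p}$ therefore leaves room for $\exp(\delta^{-p})$ functions.

A statistician who does not know the design has about $n\delta$ points from which to identify the two sets. Each point carries information of order $\log(1/\delta)$. A risk of order $\delta$ thus persists until $n\delta\log(1/\delta)$ reaches $\delta^{-p}$, which suggests the rate $(n\log n)^{-1/(1+p)}$. Section 7.2 gives the proof. The harder task is to show that no other construction does more damage.

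### 1.3 Question of interest

Take $N=n$. An estimator sequence is *completely adaptive* if it does not use the true class, design or covariance, and
$$\sup_{n\ge 4}\frac{\sup_{u\in\mathcal U}E\|\hat u_n-u\|_h^2}{R(\mathcal U;h;\Omega;n)}<\infty\tag{1.1}$$
for every $\mathcal U$, $h$ and $\Omega$ under consideration. The bound may depend on all three. When does such an estimator exist, and what is the best guarantee when it does not?

Section 2 states the assumptions. Sections 3 and 4 give the upper and lower bounds, and Section 5 applies them. Section 6 discusses their scope. The proofs are in Section 7.

## 2 Some preliminaries

### 2.1 Metric entropy and conditions on the design

Let $M(\epsilon;\mathcal U,h)$ be the logarithm of the smallest size of an $\epsilon$-net of $\mathcal U$ in $\|\cdot\|_h$, with centers in $\mathcal U$. Define $M_\infty(\epsilon;\mathcal U)$ in the same way for the sup-norm. Let $0<p<q\le\infty$, $0\le\kappa\le1$ and $A\ge1$.

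**Assumption 1:** Every $u\in\mathcal U$ satisfies $|u|\le1$. For all $h\in\mathcal H$, all $0<\epsilon\le1$ and all measurable $B$,

(a) $M(\epsilon;\mathcal U,h)\le A\epsilon^{-p}$;

(b) $M_\infty(\epsilon;\mathcal U)\le A\epsilon^{-q}$, with no requirement if $q=\infty$;

(c) $P_h(B)\le A\mu(B)^\kappa$, with no requirement if $\kappa=0$.

Such a model is said to be of *type* $(p,q,\kappa)$ with constant $A$. For $\kappa=1$, condition (c) says that the densities are bounded. A bound in $L_s(\mu)$ gives $\kappa=1-1/s$, by Hölder's inequality. The densities may vanish and need not be smooth.

A model is *regular* if $\mathcal U$ contains a nondegenerate interval of constant functions and, for each $h\in\mathcal H$, $M(\epsilon;\mathcal U,h)\asymp\epsilon^{-p}$ as $\epsilon\to0$. Regular classes are rich in the sense of [19, 21].

### 2.2 The exponents

With $1/\infty=0$, define
$$\alpha=\frac2{2+p},\qquad a=\frac{2\kappa}{1+\kappa}\Big(\frac1p-\frac1q\Big),\qquad \beta=\frac{2/q+a}{1+a},$$
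and
$$\psi(n,N)=n^{-\alpha}+(N\log N)^{-\beta}.$$
For finite $q$,
$$\beta=\frac{2(p+\kappa q)}{(1+\kappa)pq+2\kappa(q-p)} .$$
Clearing denominators shows that
$$\beta\ge\alpha\quad\Longleftrightarrow\quad q\le q_*:=p+2+2\kappa,\tag{2.1}$$
with $\beta=\alpha$ exactly when $q=q_*$.

### 2.3 Conditions on the errors

**Assumption 2:** $\sup_i\operatorname{Var}(\varepsilon_i)\le\bar\sigma^2<\infty$.

The upper bound needs nothing else about $\Omega$. To compare it with the known-design risk, we use two further conditions taken from [19].

**Assumption 3:** The eigenvalues of the matrices $\Omega_n$ are bounded away from zero, and $(\mathbf 1'\Omega_n^{-1}\mathbf 1)(\mathbf 1'\Omega_n\mathbf 1)\lesssim n^2$.

The usual short- and long-range dependent models satisfy both assumptions. For a regular model they give the known rate [19, 20]
$$R(\mathcal U;h;\Omega;n)\asymp n^{-\alpha}+v_n .\tag{2.2}$$
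Section 7.2 includes a short derivation under our assumptions.

## 3 Adaptation with respect to function classes, dependence and designs

**THEOREM 1:** *Let $(\mathcal U_i,\mathcal H_i)$, $i\ge1$, be a countable list of models, each satisfying Assumption 1 with its own type and constant. Let $\psi_i$ be the rate for model $i$, and let $\pi_i>0$ sum to one. There is an estimator $\hat u$ such that, for every $i$ and every $\Omega$ satisfying Assumption 2,*
$$\sup_{h\in\mathcal H_i}\sup_{u\in\mathcal U_i}E\|\hat u-u\|_h^2\le C\Big(\psi_i(n,N)+\frac{\log(1/\pi_i)}n\Big)+2v_n .$$
*The estimator does not use the true $i$, $h$, $\Omega$ or $\bar\sigma$. The constant $C$ depends only on $\bar\sigma$ and on $(p,q,\kappa,A)$ for model $i$. When $q=q_*$, it stays bounded as $p$ varies in a compact subset of $(0,\infty)$, with $\kappa$, $A$ and $\bar\sigma$ fixed.*

**REMARK:** The bound contains no entropy term for $\mathcal H$, which need not be totally bounded. It also needs neither the covariance entropy nor the eigenvalue condition of Theorem 1 in [19]. The proof applies to non-Gaussian centered errors with uniformly bounded sixth moments.

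## 4 Lower bounds and the threshold for complete adaptation

In this section $\mu$ is Lebesgue measure on $[0,1]$ in all the constructions.

**THEOREM 2:** *Fix a type $(p,q,\kappa)$. There are constants $A$ and $c>0$ such that, for every $N\ge n\ge4$, some regular model of this type with constant $A$ satisfies*
$$\inf_{\hat u}\sup_{h\in\mathcal H}\sup_{u\in\mathcal U}E\|\hat u-u\|_h^2\ge c(N\log N)^{-\beta}.\tag{4.1}$$
*The model depends on $N$. The bound holds for every $\Omega$, even if $\Omega$ is known or zero. Under Assumptions 2 and 3, the left side of (4.1) is of order $\psi(n,N)+v_n$, with constants independent of $n$ and $N$.*

Thus the rate in Theorem 1 is exact for every type. Definition (1.1) allows constants that depend on the class and the design, so to rule it out we must hold both fixed.

**THEOREM 3:** *Fix a type $(p,q,\kappa)$ and a positive sequence $\omega_n\to0$, and take $N=n$. There is a regular model of this type with the following property. For every $\Omega$ and every estimator sequence, some fixed $h\in\mathcal H$ satisfies*
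$$\limsup_{n\to\infty}\frac{\sup_{u\in\mathcal U}E\|\hat u_n-u\|_h^2}{\omega_n(n\log n)^{-\beta}}=\infty .$$

**COROLLARY 1:** *Take $N=n$, and consider covariances satisfying Assumptions 2 and 3.*

1. *Complete adaptation is possible over every countable list of regular models whose types satisfy $q\le p+2+2\kappa$.*
2. *For every type with $q>p+2+2\kappa$, it is impossible for some regular model, even if the errors are known to be i.i.d. standard normal.*
3. *Suppose only covariances with $v_n\asymp n^{-\gamma}$ are considered, for a given $0<\gamma\le1$. Then complete adaptation is possible for every regular model of type $(p,q,\kappa)$ if and only if $\beta\ge\min(\alpha,\gamma)$.*

## 5 An example application

### 5.1 Bounded and unrestricted densities

For i.i.d. errors and $N=n$, the worst-case risk is the larger of $n^{-2/(2+p)}$ and the term in the table.

| Densities | Sup-norm entropy | Term due to the unknown design | No loss for any such model |
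|---|---|---|---|
| bounded | unrestricted | $(n\log n)^{-1/(1+p)}$ | never |
| bounded | $O(\epsilon^{-q})$ | $(n\log n)^{-(p+q)/(pq+q-p)}$ | iff $q\le p+4$ |
| unrestricted | $O(\epsilon^{-q})$ | $(n\log n)^{-2/q}$ | iff $q\le p+2$ |
| unrestricted | unrestricted | $1$ | never |

The last row is the regression counterpart of [5]. In the first row the entropy exponent is in effect doubled. For example, when $p=1$ the rate $n^{-2/3}$ becomes $(n\log n)^{-1/2}$.

Unlabeled covariates repair this loss. In the first row, the worst-case risk is of order $n^{-2/(2+p)}$ if and only if
$$N\log N\gtrsim n^{2(1+p)/(2+p)} .$$
So with bounded densities, $N=n^2$ is as good in rate as knowing the design, whatever the value of $p$.

### 5.2 Adaptation to the exponent $p$

The exponent $p$ depends on the design, so it will usually be unknown too. Below the threshold this costs nothing.

**COROLLARY 2:** *Fix $\kappa\in[0,1]$ and a class $\mathcal U$ bounded by 1 with $M_\infty(\epsilon;\mathcal U)\lesssim\epsilon^{-q}$, $q<\infty$. There is one estimator sequence, with $N=n$, for which*
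$$\sup_{u\in\mathcal U}E\|\hat u_n-u\|_h^2\lesssim n^{-2/(2+p)}+v_n$$
*whenever $p>0$, $q\le p+2+2\kappa$, Assumption 2 holds, and $h$ satisfies (a) and (c) of Assumption 1 for some $A$.*

Consider the Besov classes of interaction order $r$ and smoothness $s$ used in [19], with parameters in the range of compact embedding into the continuous functions. They have $q=r/s$ (see [7]). After rescaling, Corollary 2 applies with every $p>0$ to all design densities when $s\ge r/2$. It applies to all bounded densities when $s\ge r/4$.

## 6 Conclusion and discussion

For bounded classes with polynomial entropy, unknown dependence and an unknown design have different effects. Dependence adds at most a multiple of the variance of the mean error. An unknown design can change the exponent of the rate, even when its density is bounded. Theorems 1 and 2 give the largest possible change.

These are worst-case results. The extremal classes are specially constructed and nonconvex, and a particular class above the threshold may still admit complete adaptation. We have not determined the worst case among convex classes. Our estimator comes from a minimax theorem, and we make no computational claim for it.

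## 7 Proofs of the results

### 7.1 Proof of Theorem 1

We first bound the minimax risk in an auxiliary experiment with independent errors. We then turn its minimax estimators into a prior that depends only on covariates. Finally, we update this prior using differences of the actual responses.

The auxiliary bound compares the truth with a draw from the posterior. Its tools, leaving out one observation and Gaussian integration by parts, are standard in Bayesian spin glass calculations (see, e.g., [16]). Comparing a bounded density with an average of such densities also appears in [2]. The prior combines the cumulative risk method of [21] with the use of artificial labels, as in [12]. The update is a PAC-Bayesian argument [3].

If $q<q_*$, replace $q$ by $q_*$. Assumption 1 still holds, and by (2.1) the order of $\psi$ is unchanged. We may therefore assume
$$q\ge q_*>2,\qquad 0\le\beta\le\alpha<1 .$$

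#### 7.1.1 An auxiliary experiment

Fix a model. Let the errors be i.i.d. $N(0,\sigma^2)$, with $\sigma\ge1$ known. Let $r_m$ be the minimax risk over $\theta=(h,u)\in\mathcal H\times\mathcal U$ based on $m-1$ labeled observations. We shall prove that, uniformly in $\sigma\ge1$ and $m\ge1$,
$$r_m\lesssim(\sigma^2/m)^\alpha+(m\log(em))^{-\beta}.\tag{7.1}$$
Since $r_m\le1$, we may assume $\sigma^2\le m$.

Regard an estimator as a $[-1,1]$-valued function $G$ of the data and a test point. These functions form the weak* compact convex unit ball of $L_\infty(\nu)$, where $\nu=(\mu\times\mathrm{Leb})^{m-1}\times\mu$. The risk is convex and weak* lower semicontinuous in $G$, because it is the supremum over bounded $F$ of the continuous affine functionals $E_\theta[2F(G-u)-F^2]$.

Fan's minimax theorem [9] allows the minimum and supremum to be exchanged for a payoff that is convex and lower semicontinuous on a compact convex set, and concave in its other argument. Hence $r_m$ is attained, and it is the supremum of the Bayes risks of finitely supported priors. Fix such a prior.

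#### 7.1.2 Leaving out one observation

Draw $\theta=(h,u)$ from the prior, and draw $m$ observations $D_m$ under $\theta$. Draw $\theta'=(h',u')$ from the posterior, independently of $\theta$ given $D_m$. Put
$$\|g\|_m^2=\frac1m\sum_{j=1}^mg(X_j)^2,\qquad V=E\|u-u'\|_m^2 .$$
The joint law is invariant under permutations of the observations. Thus $E\|g\|_m^2=Eg(X_m)^2$ for any function $g$ determined by $(\theta,\theta')$.

Condition on $D_{m-1}$. Let $\rho$ be the posterior at that stage, and put $\bar h=\sum_\theta\rho(\theta)h$. By Bayes' formula, $(\theta,\theta',X_m)$ has density
$$\rho(\theta)\rho(\theta')\frac{h(x)h'(x)}{\bar h(x)}\,J,\qquad J=\int\frac{\phi_\sigma(y-u(x))\,\phi_\sigma(y-u'(x))}{f_x(y)}\,dy,\tag{7.2}$$
on $\{\bar h>0\}$. Here $\phi_\sigma$ is the $N(0,\sigma^2)$ density. The function $f_x$ is the predictive density of $Y_m$ given $X_m=x$, so it is a mixture of the densities $\phi_\sigma(\cdot-s)$ with $|s|\le1$.

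We claim that
$$1/4\le J\le e^4 .$$
The bound $f_x\le(2\pi\sigma^2)^{-1/2}$ gives $J\ge2^{-1/2}e^{-1}>1/4$. For the upper bound, apply Jensen's inequality to $1/f_x$ and use
$$\int\frac{\phi_\sigma(y-s_1)\phi_\sigma(y-s_2)}{\phi_\sigma(y-s)}\,dy=e^{(s_1-s)(s_2-s)/\sigma^2}.$$

If $J$ is replaced by 1 in (7.2), then $\theta$ and $\theta'$ become independent draws from the posterior given $(D_{m-1},X_m)$. The mean of $(u(X_m)-u'(X_m))^2$ is then twice the Bayes risk. Consequently,
$$\text{Bayes risk}\le2V.\tag{7.3}$$

Next let $g$ be determined by $(\theta,\theta')$, with $\|g\|_h\le\epsilon$ and $\|g\|_\infty\le t$. For every $T>0$ we have
$$E\|g\|_m^2\le e^4\big(T\epsilon^2+At^2T^{-\kappa}\big).\tag{7.4}$$
To see this, split the integral of $g^2$ under (7.2). The region $\{h'\le T\bar h\}$ contributes at most $e^4T\epsilon^2$. On its complement, bound $g^2$ by $t^2$ and $J$ by $e^4$, and sum over $\theta$, which cancels $\bar h$. By condition (c) and concavity, what remains is at most
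$$e^4t^2\sum_{\theta'}\rho(\theta')P_{h'}(h'>T\bar h)\le e^4At^2\Big(\sum_{\theta'}\rho(\theta')\mu(h'>T\bar h)\Big)^\kappa .$$
Markov's inequality in $\theta'$, at each fixed $x$, bounds the last sum by $1/T$. This proves (7.4). For $\kappa=0$ it is immediate.

Inequality (7.4) is the only use of condition (c). It limits how far a posterior draw can be tailored to the observed covariates.

#### 7.1.3 Approximating the posterior draw

Set
$$\lambda=1+\tfrac12(\alpha-\beta)\log m,\qquad K=(m\lambda)^{1/(1+a)},\qquad \epsilon=K^{-1/p},\qquad t=K^{-1/q},$$
and
$$\epsilon_1=m^{-1/(2+p)},\qquad \epsilon_0=(\sigma^2/m)^{1/(2+p)} .$$
We define three maps $F_2,F_1,F_0:\mathcal U\to\mathcal U$, which depend on the true design $h$.

Partition $\mathcal U$ according to the nearest point of a minimal $\epsilon$-net in $\|\cdot\|_h$. If $q<\infty$, refine this partition using a minimal $t$-net in the sup-norm. Let $F_2f$ be a fixed representative of the cell containing $f$. Then $F_2$ has at most $e^{2AK}$ values, and
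$$\|f-F_2f\|_h\le2\epsilon,\qquad \|f-F_2f\|_\infty\le2t .$$
Let $F_1f$ be a nearest point to $F_2f$ in a minimal $\epsilon_1$-net. Let $F_0f$ be a nearest point to $F_1f$ in a minimal $\epsilon_0$-net. Both nets are in $\|\cdot\|_h$, and ties are broken by a fixed rule.

Applying (7.4) with $T=(t/\epsilon)^{2/(1+\kappa)}$ gives
$$E\|u'-F_2u'\|_m^2\lesssim t^2(\epsilon/t)^{2\kappa/(1+\kappa)}=K^{-2/q-a}=(m\lambda)^{-\beta}.$$

Given $\theta$, the covariates are i.i.d. with density $h$. The functions $F_2f-F_1f$ form a fixed family of size at most $e^{2AK}$, with norms at most $\epsilon_1$. Lemma 1 gives
$$E\|F_2u'-F_1u'\|_m^2\lesssim e^\lambda\epsilon_1^2+\frac{K^{1-2/q}}{m\lambda}=e\,m^{-(\alpha+\beta)/2}+(m\lambda)^{-\beta}\lesssim(m\lambda)^{-\beta}.$$

Apply Lemma 1 once more, with $1$ in place of $\lambda$ and $\epsilon_1^{-p}$ in place of $K$. This gives
$$E\|F_1u'-F_0u'\|_m^2\lesssim\epsilon_0^2+\epsilon_1^{-p}/m\le2\epsilon_0^2 .$$
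Together these bounds show that
$$\Delta:=E\|u'-F_0u'\|_m^2\lesssim\epsilon_0^2+(m\lambda)^{-\beta}.\tag{7.5}$$

#### 7.1.4 Bounding the Bayes risk

Put $\zeta_j=(Y_j-u(X_j))/\sigma$. Given $\theta$ and the covariates, these are independent standard normal variables.

For a bounded $F=F(\theta,\theta',X_j)$, consider its posterior mean over $\theta'$, with $\theta$ fixed. The derivative of this mean in $\zeta_j$ is $\sigma^{-1}\operatorname{Cov}'(F,u'(X_j))$, where $\operatorname{Cov}'$ is the posterior covariance in $\theta'$. Gaussian integration by parts therefore gives
$$E[\sigma\zeta_jF]=E\operatorname{Cov}'(F,u'(X_j)).$$
Write $S(g)=\sigma m^{-1}\sum_j\zeta_jg(X_j)$. This identity and the Cauchy–Schwarz inequality yield
$$ES(u'-u)=V/2,\qquad ES(u'-F_0u')\le\sqrt{\Delta V/2}.$$

Given $\theta$, the function $F_0u'-u$ belongs to a fixed set of size at most $\exp(A\epsilon_0^{-p})$. Hence
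$$S(F_0u'-u)\le\sigma m^{-1/2}Z\,\|F_0u'-u\|_m ,$$
where, given $\theta$ and the covariates, $Z$ is the largest absolute value of at most that many standard normal variables. Thus $EZ^2\lesssim\epsilon_0^{-p}$. Since $\sigma^2\epsilon_0^{-p}/m=\epsilon_0^2$, we obtain
$$V/2\le\sqrt{\Delta V/2}+C\epsilon_0\big(\sqrt V+\sqrt\Delta\big),$$
and so $V\lesssim\Delta+\epsilon_0^2$.

If $\beta<\alpha$, then $\lambda\asymp\log(em)$. If $\beta=\alpha$, then $(m\lambda)^{-\beta}=m^{-\alpha}\le\epsilon_0^2$. In both cases, (7.3) and (7.5) prove (7.1).

#### 7.1.5 Constructing a prior from the covariates

Return to the original experiment. Put
$$k=\lfloor n/4\rfloor,\qquad m=N-3k\ge N/4,\qquad \sigma^2=m/k\ge1,$$
and write $\tilde X_j=X_{3k+j}$ for $1\le j\le m$.

For model $i$, let $G_j$ attain $r_j$ at noise level $\sigma$. Given $\tilde X$, define a law $\Pi_i$ on artificial responses $\tilde y\in\mathbb R^m$ sequentially. The response $\tilde y_j$ is normal with variance $\sigma^2$. Its mean is the prediction of $G_j$ at $\tilde X_j$, computed from $(\tilde X_l,\tilde y_l)_{l<j}$.

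To $z=(i,\tilde y)$ attach the function $g_z$ that $G_{m+1}$ computes from all $m$ artificial observations. Then $|g_z|\le1$. Let $\Pi$ be the law that draws $i$ with probability $\pi_i$ and then draws $\tilde y$ from $\Pi_i$.

Suppose that $(h,u)$ belongs to model $i$. For the analysis only, let $\Lambda$ be the law of $z$ that fixes this $i$ and draws independent $\tilde y_j\sim N(u(\tilde X_j),\sigma^2)$. Under $\Lambda$, the artificial sample follows the auxiliary experiment. Hence
$$E\int\|g_z-u\|_h^2\,d\Lambda\le r_{m+1}\lesssim\psi_i(n,N).\tag{7.6}$$
The chain rule for the Kullback–Leibler divergence gives
$$E\,\mathrm{KL}(\Lambda\|\Pi)\le\log\frac1{\pi_i}+\frac1{2\sigma^2}\sum_{j=1}^mr_j\le\log\frac1{\pi_i}+Ck\,\psi_i(n,N).\tag{7.7}$$
The last step sums (7.1), using $\beta\le\alpha<1$ and $m/\sigma^2=k$.

#### 7.1.6 Estimating $u$ up to a constant

For $1\le j\le k$, put
$$W_j=Y_{2j}-Y_{2j-1},\qquad e_j=\varepsilon_{2j}-\varepsilon_{2j-1}.$$
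Let $\bar W$ and $\bar e$ be the averages of $|W_j|$ and $|e_j|$. With $\ell(w)=\sqrt{1+w^2}$, define
$$L(g)=\sum_{j=1}^k\ell\big(W_j-g(X_{2j})+g(X_{2j-1})\big).$$
For $b>0$, let $\Pi^b(dz)$ be the probability measure proportional to $e^{-bL(g_z)}\Pi(dz)$, and put $\hat g_b=\int g_z\,d\Pi^b$. We use
$$\hat g=\hat g_{\hat b},\qquad \hat b=\tfrac14\lceil\bar W+7\rceil^{-3}.$$

Condition on the errors and on $\tilde X$, and put $\tau=(5+\bar e)^{-3}$. Since $|\bar W-\bar e|\le2$, the integer $\lceil\bar W+7\rceil$ lies in $[\bar e+5,\bar e+10]$. Thus $\hat b$ has at most six possible values, all in $[\tau/32,\tau/4]$. Summing Lemma 2 over these values bounds the conditional mean of $\operatorname{Var}_h(\hat g-u)$ by
$$C(5+\bar e)^6\Big(\int\|g_z-u\|_h^2\,d\Lambda+\frac{\mathrm{KL}(\Lambda\|\Pi)}k\Big).$$

The errors are independent of $\tilde X$. By Jensen's inequality and Assumption 2, $E(5+\bar e)^6$ is bounded in terms of $\bar\sigma$. From (7.6) and (7.7),
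$$E\operatorname{Var}_h(\hat g-u)\lesssim\psi_i(n,N)+n^{-1}\log(1/\pi_i).$$

#### 7.1.7 Estimating the constant

Let $\bar g=k^{-1}\sum_{j=2k+1}^{3k}\hat g(X_j)$, and let $\bar Y$ be the mean of all $n$ responses. Define
$$\hat u=\hat g-\bar g+\bar Y .$$
Writing $P_hf=\int f\,dP_h$, we have
$$\|\hat u-u\|_h^2=\operatorname{Var}_h(\hat g-u)+\big(P_h\hat g-\bar g+\bar Y-P_hu\big)^2 .$$
The covariates used in $\bar g$ are independent of $\hat g$, so $E(\bar g-P_h\hat g)^2\le1/k$. Also $E(\bar Y-P_hu)^2\le1/n+v_n$. The risk bound follows.

When $q=q_*$ we have $\lambda=1$. The constants above then depend on $p$ only through $(1-\alpha)^{-1}$ in (7.7) and the constant of Lemma 1. Both are bounded for $p$ in a compact subset of $(0,\infty)$. This proves Theorem 1. ∎

### 7.2 Proof of Theorem 2

As in [5, 10], we hide a few relevant functions among many that are nearly zero under the true design. Using graphs of linear forms lets us control the density, the overlaps and the number of functions at the same time.

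#### 7.2.1 One block

Given $N\ge4$, put
$$K=(N\log N)^{1/(1+a)},\qquad t=K^{-1/q},\qquad T=K^{2(1/p-1/q)/(1+\kappa)}>1 .$$
Let $Q$ be the power of two in $[T,2T)$, and set
$$\delta=Q^{-\kappa}\asymp K^{-a},\qquad r=\lceil4N\delta\rceil+1 .$$
Since $N\delta\asymp K/\log N$ and $\log Q\lesssim\log N\lesssim K$, we have
$$r\log Q\lesssim K,\qquad t^2\delta/Q\le K^{-2/p},\qquad t^2\delta\asymp(N\log N)^{-\beta}.\tag{7.8}$$

Divide an interval $I$ of length $w$ into $Q^{r+1}$ equal cells, indexed by $(z,y)\in\mathbb F_Q^r\times\mathbb F_Q$. For $\xi\in\mathbb F_Q^r$, let $\Gamma_\xi$ be the union of the cells with $y=\xi\cdot z$. Each $\Gamma_\xi$ has measure $w/Q$, and two distinct ones meet in measure $w/Q^2$.

The functions of the block are $f_\xi=t1_{\Gamma_\xi}$. Its designs are indexed by pairs $(\xi,\xi')$ and are given on $I$ by
$$h=\tfrac12\delta Q\,(1_{\Gamma_\xi}+1_{\Gamma_{\xi'}}).$$
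Then $P_h(I)=\delta w$. For measurable $B\subset I$,
$$P_h(B)\le\delta\min\{w,Q\mu(B)\}\le w^{1-\kappa}\mu(B)^\kappa.\tag{7.9}$$
Every function of the block has squared norm at most $w$, and
$$\|f_\eta\|_h^2=t^2\delta w/Q\le K^{-2/p}\qquad\text{for }\eta\notin\{\xi,\xi'\}.\tag{7.10}$$

#### 7.2.2 The Bayes risk on a block

Fix $h$ outside $I$. Draw $\xi$ and $\xi'$ independently and uniformly, and let $u=f_\xi$. We claim that every estimator based on at most $N$ covariates and their responses satisfies
$$E\int_I(\hat u-u)^2\,dP_h\ge t^2\delta w/16,\tag{7.11}$$
where the expectation includes the prior.

A covariate in $I$ can be generated in three independent steps. Choose $z$ uniformly. Toss a fair coin to choose between $y=\xi\cdot z$ and $y=\xi'\cdot z$. Choose a uniform position within the resulting cell.

Reveal to the estimator all the errors and all the covariates outside $I$. For each sample point in $I$, reveal its index, its vector $z$, its coin, its position within the cell, and both $\xi\cdot z$ and $\xi'\cdot z$. The data are functions of the revealed variables.

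By Markov's inequality, with probability at least $3/4$ at most $4N\delta\le r-1$ sample points lie in $I$. A fresh covariate $X$ lies in $I$ with probability $\delta w$. Given both events, its vector $z$ lies outside the span of the sampled vectors with probability at least $1-1/Q\ge1/2$.

In that case, given $z$ and the revealed variables, $\xi\cdot z$ and $\xi'\cdot z$ are independent and uniform. Given $X$ as well, the event $y=\xi\cdot z$ therefore has probability $(1+1/Q)/2\in[1/2,3/4]$. The conditional variance of $u(X)$ is thus at least $3t^2/16$. The left side of (7.11) is at least
$$\tfrac34\cdot\delta w\cdot\tfrac12\cdot\tfrac3{16}t^2\ge t^2\delta w/16 .$$

#### 7.2.3 Assembling the model

Take disjoint intervals $I_l\subset(1/2,1]$ of lengths $w_l=2^{-l-1}$, $l\ge1$. On $I_l$ build the block for a sample size $N_l$, and attach the index $l$ to its parameters. We require only that $K_{l+1}\ge2K_l$.

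Let $\mathcal H$ consist of the densities obtained from all choices of $(\xi_l,\xi_l')_{l\ge1}$, with the remaining mass spread uniformly on $[0,1/2]$. On that interval, $1\le h\le2$.

Let $\mathcal U_0$ be the unit Hölder ball of smoothness $1/p$ on $[0,1]$. It is bounded by 1 and contains the constants in $[-1,1]$. Its entropy is of order $\epsilon^{-p}$ both in the sup-norm and in $L_2[0,1/2]$ (see [7, 21]). Let $\mathcal U$ be the union of $\mathcal U_0$ and the functions of all the blocks.

We check Assumption 1. By (7.9) and Hölder's inequality,
$$P_h(B)\le2\mu(B)+\sum_lw_l^{1-\kappa}\mu(B\cap I_l)^\kappa\le3\mu(B)^\kappa,$$
which is (c).

For (a), fix $h$ and $\epsilon\le1$. Form a net from:

- a sup-norm $\epsilon$-net of $\mathcal U_0$, together with the zero function;
- all functions of the blocks with $K_l<\epsilon^{-p}$;
- the functions $f_{\xi_l}$ and $f_{\xi_l'}$ of each block with $w_l>\epsilon^2$.

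Every omitted block function has norm at most $\epsilon$, by (7.10) or by the bound $\sqrt{w_l}$. By (7.8) and the geometric growth of $K_l$, the logarithm of the size of the net is $O(\epsilon^{-p})$.

For (b), when $q<\infty$, use the first item and all the blocks with $K_l<\epsilon^{-q}$. The functions of the remaining blocks have height $t_l\le\epsilon$.

Finally, $\mathcal U\supset\mathcal U_0$ and $h\ge1$ on $[0,1/2]$, so the model is regular. None of these constants depends on the sequence $(N_l)$. Taking $N_1=N$ in (7.11), and using (7.8), proves (4.1).

#### 7.2.4 The remaining terms

We use the following result of [21]. For i.i.d. Gaussian errors, a known design, and a bounded class with $L_2$ entropy of order $\epsilon^{-p}$, the minimax risk is at least $cn^{-\alpha}$. The constant depends only on the entropy bounds and the error variance.

Under Assumption 3, $\Omega_n-c_0I$ is positive semidefinite for some fixed $c_0>0$. Data with covariance $\Omega_n$ can then be simulated from data with i.i.d. $N(0,c_0)$ errors. The lower bound $cn^{-\alpha}$ therefore persists for a regular model, even with $h$ known.

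On the constant functions, the problem reduces by sufficiency to estimating a bounded normal mean from one observation of variance $(\mathbf 1'\Omega_n^{-1}\mathbf 1)^{-1}$. A two-point argument gives a risk of order at least $\min\{1,(\mathbf 1'\Omega_n^{-1}\mathbf 1)^{-1}\}$. By Assumptions 2 and 3, this is at least a constant times $v_n$.

For the models of Section 7.2.3, these constants are independent of $N$. Together with (4.1) and Theorem 1, this proves Theorem 2. ∎

The same arguments give the lower bound in (2.2). For its upper bound, apply Theorem 1 with $\mu=P_h$ and type $(p,\infty,1)$, and simulate enough additional covariates from the known design.

### 7.3 Proof of Theorem 3

In Section 7.2.3, choose the $N_l$ so large that also $\omega_{N_l}\le w_l/l$. Fix $\Omega$ and an estimator sequence. Let $\tilde u_l$ be $\hat u_{N_l}$ truncated to $[0,t_l]$. For $h\in\mathcal H$, indexed by $(\xi_l,\xi'_l)_{l\ge1}$, define
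$$\varrho_l=\frac1{t_l^2\delta_lw_l}\,E_{h,f_{\xi_l}}\int_{I_l}(\tilde u_l-f_{\xi_l})^2\,dP_h\in[0,1].$$

Draw all the $\xi_l$ and $\xi_l'$ independently and uniformly. Applying (7.11) conditionally on the other blocks shows that $\varrho_l$ has mean at least $1/16$. By the reverse Fatou lemma, some fixed $h$ has $\limsup_l\varrho_l\ge1/16$.

Truncation does not increase the loss for $f_{\xi_l}$. For this $h$ and infinitely many $l$, it follows that
$$\sup_{u\in\mathcal U}E\|\hat u_{N_l}-u\|_h^2\ge c\,w_l(N_l\log N_l)^{-\beta}\ge c\,l\,\omega_{N_l}(N_l\log N_l)^{-\beta}.$$
This proves Theorem 3. ∎

### 7.4 Proofs of the corollaries

The positive statements of Corollary 1 follow from Theorem 1, (2.1) and (2.2). For the negative statements, take $\omega_n=1/\log n$ in Theorem 3. When $\beta<\min(\alpha,\gamma)$, the resulting lower bound exceeds (2.2) by a power of $n$. Independent errors have $\gamma=1$.

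For Corollary 2 we discretize the exponent, as in [19]. Index models by triples of positive integers $(j,l,A)$, and put $p'=j2^{-l}$. Pair $\mathcal U$ with all densities satisfying (a) and (c) for $(p',\kappa,A)$. Keep those nonempty models that are of type $(p',p'+2+2\kappa,\kappa)$ with constant $A$, and give them weights proportional to $(jlA)^{-2}$.

Let $h$ and $p$ be as in the corollary. For a fixed large $A$ and every $n$, the density $h$ belongs to a retained model with $p\le p'\le p+1/n$ and $l=\lceil\log_2n\rceil$. The weight of that model has logarithm $O(\log n)$, and $n^{-2/(2+p')}\lesssim n^{-2/(2+p)}$. Theorem 1, with its uniformity in $p'$, gives the result. ∎

### 7.5 Lemmas and their proofs

**Lemma 1:** *Let $\mathcal U$ be bounded by 1 and satisfy (b) of Assumption 1 with $2<q\le\infty$. Let $\mathcal G\subset\mathcal U-\mathcal U$ have at most $e^{2AK}$ elements, where $K\ge1$, and suppose $\|g\|_h\le\eta$ on $\mathcal G$. If $X_1,\dots,X_m$ are i.i.d. with density $h$, then for every $\lambda\ge1$,*
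$$E\max_{g\in\mathcal G}\|g\|_m^2\le C\Big(e^\lambda\eta^2+\frac{K^{1-2/q}}{m\lambda}\Big).$$
*Here $C$ depends only on $A$ and $q$, and is bounded for $q$ in compact subsets of $(2,\infty)$.*

**Proof:** Let $s$ range over $1,1/2,1/4,\dots$. Choose a maximal subset $\mathcal G_s\subset\mathcal G$ whose sup-norm distances exceed $s/4$. Put $H_s=\min(K,s^{-q})$, or $H_s=K$ if $q=\infty$. For finite $q$, the differences of an $s/16$-net of $\mathcal U$ cover $\mathcal G$ at radius $s/8$. In either case,
$$\log(1+|\mathcal G_s|)\le CH_s .$$

For $f\in\mathcal G_s$, put $B_f=\{|f|>3s/4\}$. Let $P_m$ be the empirical measure, and define
$$Z_s=\max_{f\in\mathcal G_s}\big[m\lambda P_m(B_f)-m(e^\lambda-1)P_h(B_f)\big]_+ .$$
The binomial moment generating function gives $Ee^{Z_s}\le1+|\mathcal G_s|$. Hence $EZ_s\le CH_s$.

Each $g\in\mathcal G$ is within $s/4$ of some $f\in\mathcal G_s$, and then
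$$\{|g|>s\}\subset B_f\subset\{|g|>s/2\}.$$
Since $|g|\le2$, we have $g^2\le4\sum_ss^21\{|g|>s\}$. Therefore
$$\|g\|_m^2\le4e^\lambda\sum_ss^2P_h(|g|>s/2)+\frac4{m\lambda}\sum_ss^2Z_s .$$
The first sum is at most $6\eta^2$. The second has expectation at most $C\sum_ss^2H_s\le C'K^{1-2/q}$, by splitting the series at $s=K^{-1/q}$. ∎

**Lemma 2:** *In the setting of Section 7.1.6, fix the errors and $\tilde X$, and let $\tau=(5+\bar e)^{-3}$. For each fixed $0<b\le\tau/4$,*
$$E\operatorname{Var}_h(\hat g_b-u)\le\frac2\tau\Big(\int\|g_z-u\|_h^2\,d\Lambda+\frac{\mathrm{KL}(\Lambda\|\Pi)}{bk}\Big),$$
*where the expectation is over $X_1,\dots,X_{2k}$.*

**Proof:** Fix $g$ with $|g|\le1$, and put $s(g)=\operatorname{Var}_h(g-u)$. The variables
$$d_j=(g-u)(X_{2j})-(g-u)(X_{2j-1})$$
are independent and centered, with $|d_j|\le4$ and $Ed_j^2=2s(g)$. We have
$$L(g)-L(u)=\sum_jL_j,\qquad L_j=\ell(e_j-d_j)-\ell(e_j).$$

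On $[e_j-4,e_j+4]$, the second derivative of $\ell$ lies between $(5+|e_j|)^{-3}$ and 1. Also $|\ell'|\le1$. Taylor's formula and Jensen's inequality give
$$k\tau s(g)\le\sum_jEL_j\le ks(g),\qquad EL_j^2\le2s(g),\qquad |bL_j|\le1 .$$
Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
$$Ee^{-b(L(g)-L(u))}\le e^{-bk\tau s(g)+2b^2ks(g)}\le e^{-bk\tau s(g)/2}.$$
Consequently,
$$E\int\exp\big\{bk\tau s(g_z)/2-b(L(g_z)-L(u))\big\}\,d\Pi\le1 .$$

The variational formula for the Kullback–Leibler divergence, followed by Jensen's inequality, now gives
$$\frac{bk\tau}2E\int s(g_z)\,d\Pi^b\le E\Big[b\int(L(g_z)-L(u))\,d\Pi^b+\mathrm{KL}(\Pi^b\|\Pi)\Big].$$
The measure $\Pi^b$ minimizes the bracket over all probability measures. Replacing it by $\Lambda$ bounds the right side by $bk\int s(g_z)\,d\Lambda+\mathrm{KL}(\Lambda\|\Pi)$. The lemma follows because $s$ is convex and $s(g)\le\|g-u\|_h^2$. ∎
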